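# A Cube-Root Approximation for Edge Evaluation in Explicit Generalized Binomial Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A motion planner with a library of $m$ candidate paths must decide in which order to check edges for collision. When edges are valid independently, this is the Bernoulli decision region determination problem, or equivalently the stochastic evaluation of a monotone DNF formula with $m$ terms. Choudhury, Javdani, Srinivasa and Scherer gave the approximation factor $2m\log(1/p^h_{\min})+1$, where $p^h_{\min}$ is the smallest probability of an outcome vector. To our knowledge, every previous polynomial-time guarantee in terms of $m$ is at least linear. We give a randomized polynomial-time policy whose expected cost is within $O(m^{1/3}\log^{5/3}m)$ of the optimal adaptive policy, for arbitrary costs and probabilities. A deterministic variant achieves $O(\sqrt m)$ with linear work per iteration. Under the Hypergraph Dense versus Random conjecture, the exponent cannot be reduced below $1/4$.

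## 1 Introduction

Collision checking often dominates the running time of a motion planner. Given a library of paths and a prior on the validity of each edge, the planner should find a valid path, or show that the library has none, at the least expected cost. Paths share edges, so one check can affect many of them.

Choudhury et al. [5] formulated this task as *decision region determination with independent Bernoulli tests* (Bern-DRD). Their main theorem bounds the cost of their BiSECt policy by $2m\log(1/p^h_{\min})+1$ times the optimum. With $n$ edges we have $p^h_{\min}\le2^{-n}$, so this factor is $\Omega(mn)$. Work on Boolean function evaluation gives a better factor, but it is still at least $2m$ [1].

We start from the observation that a policy cannot verify unlikely paths without eliminating many paths along the way. Hence, if the instance is cheap to solve, either one path is worth checking by itself or one edge eliminates paths quickly. Balancing the two cases gives a factor $O(\sqrt m)$.

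To go further, we guess an edge and concentrate on the paths through it. The difficulty is that the optimal policy may check this edge only after a rare sequence of favourable outcomes. We handle this by sampling fictitious outcomes for the cheap edges and keeping only the paths that survive the sample. The reduction in the number of paths compensates for the outcomes being fictitious.

Our results are as follows.

1. A randomized polynomial-time policy achieves the factor $O(m^{1/3}\log^{5/3}m)$, independently of the number of edges, their costs and their probabilities (Theorem 1).
2. A deterministic policy with linear work per iteration achieves $O(\sqrt m)$ (Theorem 2).
3. Under the Hypergraph Dense versus Random conjecture, no polynomial-time policy for Bern-DRD achieves $O(m^{1/4-\gamma})$ for a constant $\gamma>0$ (Theorem 3).

## 2 Problem Formulation

### 2.1 Feasible Path Identification

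In a generalized binomial graph, each edge is valid independently with a known probability and can be checked at a known cost. We are given $m$ candidate paths, and a path is valid when all its edges are. As in [5], we call edges *tests* and paths *regions*. We use no further property of the graph.

### 2.2 The Bern-DRD Problem

Let $\mathcal T$ be a set of $n$ tests. Test $t$ has cost $c_t>0$ and an independent outcome $X_t\in\{0,1\}$ with $P(X_t=1)=\theta_t$. Tests with known outcomes can be removed, so we assume $0<\theta_t<1$. Write
$$q_t=1-\theta_t,\qquad \theta(S)=\prod_{t\in S}\theta_t,\qquad c(S)=\sum_{t\in S}c_t,\qquad c_{\min}=\min_t c_t .$$

The regions are nonempty sets $R_1,\dots,R_m\subseteq\mathcal T$, with $m\ge2$. A region is *verified* once all its tests have returned 1. It is *eliminated* once one of them has returned 0, and is *active* until then. A policy performs tests adaptively and *terminates* when some region is verified or all regions are eliminated. We write $c(\pi)$ for the expected cost of a policy $\pi$, and $\pi^*$ for a policy minimizing it.

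All input numbers are rational. A randomized policy may toss coins of bias $\theta_t$ to simulate outcomes. Simulation takes computation time but incurs no test cost.

## 3 Related Work

Decision region determination was introduced by Javdani et al. [11]. BiSECt [5] specializes the method of Chen et al. [2] to independent tests and is analysed through adaptive submodularity [8]. Our proofs do not use that analysis.

Bern-DRD is the problem of evaluating $\bigvee_i\bigwedge_{t\in R_i}X_t$ at least expected cost. The results of Deshpande et al. [6] give the factor $O(m\log n)$. Allen et al. [1] obtain $\max\{2m,\frac2\rho(1+\ln m)\}$, where $\rho=\min_t\min(\theta_t,q_t)$. This is the closest earlier result, and it is the one quoted in recent accounts [7, 14]. It holds even against the expected cost of a cheapest certificate. Our benchmark, like that of [5], is the optimal policy. Bounds in other parameters are incomparable with ours. They include $n$ for testing in order of cost, and $4/\rho^w$ when every region has at most $w$ tests [1].

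Several of our ingredients have precedents. Interleaving the search for a valid region with the elimination of regions appears in Kaplan et al. [12] and in [1]. Our elimination step is the greedy rule for stochastic set cover (see [8]). Comparing geometrically growing budgets with the tail of the optimal cost is a standard latency argument [10]. Running an adaptive policy on an independent sample is a device from the study of adaptivity gaps [9].

The plan of paying for high-degree elements and then restricting to the sets through a guessed element comes from deterministic covering. It was used for Minimum $k$-Union by Chlamtáč, Dinitz and Makarychev [3], and in the $\tilde O(m^{1/3})$-approximation for Red-Blue Set Cover of Chlamtáč, Makarychev and Vakilian [4]. The optimum in those problems is a fixed set. Lemmas 3–5 below make the plan work against an adaptive policy. Our lower bound adapts the one in [3].

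## 4 The Star Sweeping Algorithm

We isolate the subproblem of finding a sequence of tests with a good ratio of cost to success probability. We solve it in two ways and then turn each solution into a policy.

### 4.1 Preliminaries: Probes and residual instances

A *probe* is an adaptive testing rule that may stop at any time. It *succeeds* if it verifies a region. A *$B$-probe* spends at most $B$ on every run. For a given probe, let $u_t$ be the probability that it performs $t$.

Conditioned on any history of tests and internal coin tosses, the untested outcomes keep their prior distribution. In particular, a probe observes $X_t=0$ with probability $q_tu_t$. The *residual instance* after a history consists of the untested tests and the untested parts of the active regions, counted with multiplicity. A $B$-probe induces a $B$-probe on any residual instance, by reading known outcomes from the history.

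**Lemma 1.** *Let $F$ be a family of regions with $\theta(R)\le p<1$ for all $R\in F$. Any probe verifies a member of $F$ with probability at most*
$$\frac1{1-p}\sum_t u_tq_t\sum_{R\in F:\,t\in R}\theta(R).$$

*Proof.* See Appendix A.

Let $\deg(t)$ be the number of active regions containing $t$. An instance is *$(A,B)$-sparse* if $q_t\deg(t)\le Ac_t/B$ for every $t$. On such an instance, every $B$-probe satisfies
$$\sum_t u_tq_t\deg(t)\le A. \tag{1}$$
By Lemma 1, it therefore satisfies
$$P\big(\text{some } R \text{ with } \theta(R)\le p \text{ is verified}\big)\le\frac{Ap}{1-p}. \tag{2}$$

### 4.2 A simple subproblem: Finding one efficient probe

Fix $m$ and $A>0$. An *$\alpha$-finder* receives a budget $B$ and an $(A,B)$-sparse instance with at most $m$ regions. A correct answer is one of the following:

- a deterministic probe with success probability $s>0$ and expected cost at most $\alpha Bs$;
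- the answer NONE, provided that no $B$-probe succeeds with probability greater than $1/4$.

**Lemma 2.** *There is a deterministic $(4A+1)$-finder.*

*Proof.* If some region has $c(R)\le B$ and $\theta(R)\ge1/(4A+1)$, return the probe that performs its tests. Otherwise return NONE. A $B$-probe can verify only regions with $c(R)\le B$, so (2) with $p=1/(4A+1)$ shows that this answer is correct. ∎

Section 4.4 converts an $\alpha$-finder into a policy with factor $O(\alpha+m/A+\log m)$. Lemma 2 thus gives $O(\sqrt m)$.

### 4.3 Improvement from square root to cube root

In this subsection we scale costs so that $B=1$, and we set
$$h=\lceil\log_2(16m)\rceil,\qquad D=2^8\big\lceil(mh^5)^{1/3}\big\rceil,\qquad A=m/D. \tag{3}$$
We will construct a $(D+2)$-finder. Call a region *relevant* if $c(R)\le1$ and $\theta(R)\ge2^{-h}$. A relevant region satisfies
$$\sum_{t\in R}q_t\le\ln\frac1{\theta(R)}\le h. \tag{4}$$

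#### 4.3.1 Sweeping a family of regions

Let $F$ be a family of relevant regions, and define its *mass* as $\Phi(F)=\sum_{R\in F}\theta(R)$. Let $P(R\mid\psi)$ be the probability that $R$ is valid given the current observations $\psi$. For $\eta>0$, the probe $\mathrm{Sweep}(F,\eta)$ has two steps, with ties broken by index.

1. While every $R\in F$ has $P(R\mid\psi)<1/2$ and some untested $t$ satisfies
$$q_t\sum_{R\in F:\,t\in R}P(R\mid\psi)\ge\eta c_t,$$
perform such a test.
2. If some $R\in F$ now has $P(R\mid\psi)\ge1/2$, perform the remaining tests of one such region.

**Lemma 3.** *Let $s$ be the probability that $\mathrm{Sweep}(F,\eta)$ verifies a member of $F$.*

*(i) Its expected cost is at most $h\Phi(F)/\eta+2s$.*

*(ii) If some 2-probe verifies a member of $F$ with probability at least $8\eta$, then $s\ge2\eta$.*

*Proof.* See Appendix B.

So if some 2-probe succeeds on $F$ with probability $Y$, a sweep has a ratio of cost to success probability of $O(1+h\Phi(F)/Y^2)$. It remains to find a family for which $\Phi(F)/Y^2$ is small.

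#### 4.3.2 Cheap and expensive tests

The *direct probe* of a region performs its tests in nondecreasing order of $c_t/q_t$ and stops at the first 0. Let $C(R)$ be its expected cost. For $k=1,\dots,h$, define a threshold and a set of expensive tests by
$$v_k=\frac{D}{h\,2^{k+1}},\qquad E_k=\{t: c_t/q_t\ge v_k\}.$$

**Lemma 4.** *If $R$ is relevant and $C(R)>(D+2)\theta(R)$, then there are $k\in\{1,\dots,h\}$ and $l\in\{0,\dots,h-1\}$ such that*
$$\theta(R\cap E_k)\le2^{-k},\qquad 2^{-l-1}<\theta(R\setminus E_k)\le2^{-l}. \tag{5}$$

*Proof.* See Appendix C.

The *class* of such a region is the pair $(k,l)$ satisfying (5) with the least $k$. There are at most $h^2$ classes.

#### 4.3.3 Sampled stars

For a vector $z\in\{0,1\}^{\mathcal T}$, a class $(k,l)$ and a test $t\in E_k$, define the *star*
$$F(z,k,l,t)=\{R\text{ of class }(k,l):\ t\in R,\ z_i=1\text{ for all }i\in R\setminus E_k\}.$$
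The vector $z$ will be a simulated sample, independent of the real outcomes. The next lemma is the main step of the paper.

**Lemma 5.** *Suppose that the instance is $(A,1)$-sparse, that every relevant region has $C(R)>(D+2)\theta(R)$, and that some 1-probe succeeds with probability greater than $1/4$. Draw $z$ from the prior. With probability at least $1/64$, there are a nonempty star $F=F(z,k,l,t)$ and a 2-probe that verifies a member of $F$ with probability $Y$, where*
$$Y^2\ge2^9h\,\Phi(F)/D .$$

*Proof.* See Appendix D.

Informally, trusting fictitious outcomes for the cheap tests loses a factor of about $2^{-l}$ in $Y$, and hence $2^{-2l}$ in $Y^2$. The mass of the star shrinks by the same amount. One factor $2^{-l}$ comes from the probability of each member, and the other from discarding the regions that fail in $z$.

#### 4.3.4 The finder

Given an error probability $\delta\in(0,1)$, the finder proceeds as follows.

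1. If a relevant region has $C(R)\le(D+2)\theta(R)$, return its direct probe.
2. Draw $J=\lceil64\ln(2/\delta)\rceil$ independent vectors $z$ from the prior and list all their nonempty stars. There are at most $Jh^2n$.
3. For each listed star $F$, let $\eta_F$ be the least number of the form $2^j$, $j\in\mathbb Z$, with $D\eta_F^2\ge h\Phi(F)$. Simulate $\mathrm{Sweep}(F,\eta_F)$ on $\lceil2\eta_F^{-2}\ln(4Jh^2n/\delta)\rceil$ fresh samples from the prior.
4. If some sweep verifies a member of its star in at least a fraction $3\eta_F/2$ of its simulations, return that sweep. Otherwise return NONE.

**Lemma 6.** *With the parameters (3), this is a $(D+2)$-finder that errs with probability at most $\delta$. Its running time is polynomial in $m$, the input length and $\log(1/\delta)$.*

*Proof.* See Appendix E.

### 4.4 Solving the original Bern-DRD problem

The policy keeps a budget $B$. It doubles the budget when neither elimination nor the finder offers progress. Put
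$$K=\Big\lceil\log_2\frac{c(\mathcal T)}{c_{\min}}\Big\rceil,\qquad \delta=\frac{c_{\min}}{(n+K+1)\,c(\mathcal T)} .$$

> **Algorithm 1.** Set $B=c_{\min}$. Repeat the following, and stop as soon as a region is verified or all regions are eliminated.
>
> 1. Let $N$ be the number of active regions. If some untested $t$ has $q_t\deg(t)/c_t\ge\min(A,N/4)/B$, perform it and start the next iteration.
> 2. Otherwise the residual instance is $(A,B)$-sparse. Call the finder on it. If the finder returns a probe, run the probe.
> 3. If it returns NONE and $B<c(\mathcal T)$, double $B$.
> 4. If it returns NONE and $B\ge c(\mathcal T)$ at the time of the call, perform the remaining tests in any order.

Every iteration performs a test or doubles $B$, so there are at most $n+K+1$ iterations.

**Lemma 7.** *Suppose Algorithm 1 uses an $\alpha$-finder that errs with probability at most $\delta$ on each call. Then its expected cost is at most*
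$$8\big(\alpha+m/A+4+4\ln m\big)\,c(\pi^*).$$

*Proof.* See Appendix F.

**Theorem 1.** *Let $\pi$ be Algorithm 1 with the parameters (3) and the finder of Lemma 6. On every Bern-DRD instance, $\pi$ runs in polynomial time, always terminates with a correct conclusion, and satisfies*
$$c(\pi)\le8\,(2D+6+4\ln m)\,c(\pi^*)=O\big(m^{1/3}\log^{5/3}m\big)\,c(\pi^*).$$

*Proof.* Apply Lemma 7 with $\alpha=D+2$ and $m/A=D$. Both $K$ and $\log(1/\delta)$ are polynomial in the input length. The stopping condition uses only real outcomes. ∎

**Theorem 2.** *Let $\pi$ be Algorithm 1 with $A=\sqrt m/2$ and the finder of Lemma 2. Then $\pi$ is deterministic, uses $O(n+\sum_i|R_i|)$ arithmetic operations per iteration, and satisfies*
$$c(\pi)\le8\,(4\sqrt m+5+4\ln m)\,c(\pi^*).$$

*Proof.* Apply Lemma 7 with $\alpha=2\sqrt m+1$ and $m/A=2\sqrt m$. One pass over the regions computes all degrees, residual costs and residual probabilities. Comparisons involving $\sqrt m$ can be made exactly by squaring. ∎

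### 4.5 How far the exponent can be reduced

We use the Hypergraph Dense versus Random conjecture [3, Conjecture 1.5], read as a statement about randomized algorithms. We need only the case with ambient log-density 1 and planted log-density $1-\varepsilon$.

**Conjecture.** *For every constant $r\ge3$ and all sufficiently small constant $\varepsilon>0$, no randomized polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $\nu$ vertices. Here the bound on $\varepsilon$ does not depend on $r$.*

- *Random: each hyperedge is present independently with probability $\nu^{2-r}$.*
- *Dense: the hypergraph is arbitrary, and some $\lfloor\sqrt\nu\rfloor$ vertices span $\Omega(\nu^{1-\varepsilon/2})$ hyperedges.*

**Theorem 3.** *Assume the conjecture and let $0<\gamma<1/4$. No randomized polynomial-time policy for Bern-DRD has factor $O(m^{1/4-\gamma})$, even when all costs are 1 and all $\theta_t$ are equal.*

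*Proof.* See Appendix G.

## 5 Conclusion

We have shown that Bern-DRD can be approximated within $O(m^{1/3}\log^{5/3}m)$ in polynomial time, for all costs and priors. Under the conjecture above, the best exponent lies between $1/4$ and $1/3$, and its value remains open. The guarantees are asymptotic: we have not optimized the constants or run planning experiments.

# Appendices

## A Proof of Lemma 1

Fix $R\in F$. Let $y$ and $\kappa$ be the probabilities that the probe verifies and eliminates $R$, respectively. When the probe stops, the posterior probability that $R$ is valid is 1 in the first case, 0 in the second, and at least $\theta(R)$ otherwise. Its expectation is $\theta(R)$. Hence
$$\theta(R)\ge y+\theta(R)(1-y-\kappa),$$
that is, $y(1-\theta(R))\le\theta(R)\kappa$. A union bound gives $\kappa\le\sum_{t\in R}q_tu_t$, so
$$y\le\frac{\theta(R)}{1-p}\sum_{t\in R}q_tu_t .$$
Sum over $R\in F$. ∎

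## B Proof of Lemma 3

Let $b$ be the probability that Step 1 ends with some member of $F$ having posterior at least $1/2$. Then $s\ge b/2$.

(i) Let $I_t$ indicate that $t$ is performed in Step 1, and let $\psi_t$ be the observations just before it. The decision to perform $t$ depends only on $\psi_t$, so
$$\mathbb E\big[I_t\,P(R\mid\psi_t)\big]=P(I_t=1\text{ and }R\text{ is valid})\le\theta(R).$$
By the selection rule and (4),
$$\eta\,\mathbb E\sum_tc_tI_t\le\sum_{R\in F}\sum_{t\in R}q_t\,\mathbb E\big[I_tP(R\mid\psi_t)\big]\le h\Phi(F).$$
Relevant regions cost at most 1, so Step 2 has expected cost at most $b\le2s$.

(ii) Consider observations $\psi$ at which Step 1 ends with all posteriors in $F$ below $1/2$. Every untested $t$ then has
$$q_t\sum_{R\in F:\,t\in R}P(R\mid\psi)<\eta c_t .$$
Apply Lemma 1 with $p=1/2$ to the probe that the given 2-probe induces on the residual instance. Conditioned on $\psi$, it verifies a member of $F$ with probability at most $2\eta\sum_tu_tc_t\le4\eta$.

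Averaging over all ways in which Step 1 can end gives $8\eta\le b+4\eta$. Hence $s\ge b/2\ge2\eta$. ∎

## C Proof of Lemma 4

Number the tests of $R$ as $1,2,\dots$ in the order of the direct probe, and let $p_j=\prod_{i\ge j}\theta_i$. Test $j$ is performed with probability $\theta(R)/p_j$, so
$$\frac{C(R)}{\theta(R)}=\sum_j\frac{c_j}{p_j}.$$
The indices with $p_j>1/2$ contribute at most $2c(R)\le2$. If all other indices had $c_j/q_j\le Dp_j/h$, they would contribute at most $(D/h)\sum_jq_j\le D$ by (4). This would contradict the hypothesis. So some $j$ has $p_j\le1/2$ and $c_j/q_j>Dp_j/h$.

Choose $k$ with $2^{-k-1}<p_j\le2^{-k}$. Since $2^{-h}\le p_j\le1/2$, we have $1\le k\le h$. Every $i\ge j$ has $c_i/q_i\ge c_j/q_j>v_k$. Therefore $\theta(R\cap E_k)\le p_j\le2^{-k}$.

Finally, $\theta(R\setminus E_k)=\theta(R)/\theta(R\cap E_k)\ge2^{-h+1}$. So (5) holds for some $l\in\{0,\dots,h-1\}$. ∎

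## D Proof of Lemma 5

Since $A\le m$ and $2^{-h}\le1/(16m)$, inequality (2) shows that a 1-probe verifies a region with $\theta(R)<2^{-h}$ with probability at most $1/15$. It never verifies a region of cost greater than 1. Hence some 1-probe $\pi$ verifies a relevant region with probability at least $1/4-1/15>1/8$. By fixing its coins, we may take $\pi$ to be deterministic.

Run $\pi$ on $X$. Let $R^\star$ be the relevant region of least index that it verifies, if there is one.

**Early tests.** Suppose $R^\star$ exists and has class $(k,l)$. List $R^\star\cap E_k$ in the order in which $\pi$ performs these tests. Take the shortest initial segment whose $\theta$-product is at most $1/2$, which exists by (5), and call its tests *early*.

Let $Z$ be the sum of $q_t$ over the early tests, with $Z=0$ if $R^\star$ does not exist. When $R^\star$ exists,
$$\tfrac12\le Z\le2. \tag{6}$$
The lower bound follows from $\prod(1-q_t)\ge1-\sum q_t$. For the upper bound, the early tests other than the last have product greater than $1/2$, so their $q_t$ sum to less than $\ln2$.

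**Situations.** Fix a class $(k,l)$ and a test $t\in E_k$. On a run in which $\pi$ performs $t$, let $\sigma$ be the restriction of $X$ to the tests outside $E_k$ together with the tests performed before $t$. We call $\omega=(k,l,t,\sigma)$ a *situation* and say that it *occurs* on this run.

Because $\pi$ is deterministic, $\omega$ occurs exactly when $X$ agrees with $\sigma$. For fixed $(k,l,t)$, the situations partition the event that $\pi$ performs $t$. Also, $\sigma$ determines the star $F_\omega=F(X,k,l,t)$. Define
$$\mu(\omega)=q_t\,P(\omega\text{ occurs}),\qquad g(\omega)=P\big(R^\star\text{ has class }(k,l)\text{ and }t\text{ is early}\ \big|\ \omega\text{ occurs}\big).$$
On the event defining $g(\omega)$ we have $R^\star\in F_\omega$.

**Three estimates.** In the following sums, $\omega$ ranges over all situations and $(k,l)$ is the class of $\omega$. First, by (6),
$$\sum_\omega\mu(\omega)g(\omega)=\mathbb E Z\ge\frac1{16}. \tag{7}$$

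Second, each class satisfies $\sum_{t\in E_k}v_kq_tu_t\le\sum_tc_tu_t\le1$. Summing over classes gives
$$\sum_\omega\mu(\omega)\,v_k\le h^2. \tag{8}$$

Third, we claim that
$$\sum_\omega\mu(\omega)\,2^l|F_\omega|\le hA. \tag{9}$$
To see this, fix a region $R$ of class $(k,l)$ and put $L=R\setminus E_k$. Its contribution to the left side is
$$2^l\theta(L)\sum_{t\in R\cap E_k}q_t\,P(\pi\text{ performs }t\mid X=1\text{ on }L).$$
Let $X'$ be $X$ with its coordinates in $L$ set to 1. Then $X'$ has the conditional distribution in this expression. The runs of $\pi$ on $X$ and $X'$ coincide unless the run on $X$ observes a 0 in $L$. So the conditional probability is at most $u_t+\sum_{i\in L}q_iu_i$. By (4) and (5), the contribution of $R$ is at most
$$\sum_{t\in R\cap E_k}q_tu_t+h\sum_{i\in L}q_iu_i\le h\sum_{t\in R}q_tu_t .$$
Each relevant region has exactly one class, so summing over $R$ and applying (1) proves (9).

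**Good situations occur often.** Put $\lambda=1/(2^{10}h^3A)$. Call $\omega$ *good* if
$$g(\omega)>0\qquad\text{and}\qquad g(\omega)^2\ge\lambda\,v_k\,2^l|F_\omega| .$$
By Cauchy–Schwarz, (8) and (9), the situations that are not good contribute to (7) at most
$$\sum_\omega\mu(\omega)\sqrt{\lambda v_k2^l|F_\omega|}\le\sqrt{\lambda\cdot h^2\cdot hA}=\frac1{32}.$$
So the good situations contribute at least $1/32$.

Let $G$ be the set of outcome vectors on which some good situation occurs. The contribution of the good situations is at most $\mathbb E[Z\,\mathbf 1_{X\in G}]\le2P(X\in G)$. Hence $P(X\in G)\ge1/64$.

The sample $z$ has the same distribution as $X$. With probability at least $1/64$, therefore, one of its stars equals $F_\omega$ for a good situation $\omega$. This star is nonempty because $g(\omega)>0$.

**A probe for a good situation.** Fix a good $\omega=(k,l,t,\sigma)$ and define a probe as follows. Run $\pi$, answering each test in the domain of $\sigma$ from $\sigma$ without performing it, and performing all other tests for real. If this run yields a region $R^\star$ of class $(k,l)$ for which $t$ is early, then perform for real the tests of $R^\star$ that lie in the domain of $\sigma$.

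Each of the two stages costs at most 1, so this is a 2-probe. The first stage is distributed as the run of $\pi$ conditioned on $\omega$. The second stage is therefore reached with probability $g(\omega)$, and in that case $R^\star\in F_\omega$.

The tests of the second stage are those of $R^\star\setminus E_k$, together with the tests of $R^\star\cap E_k$ that precede $t$. The first group has $\theta$-product greater than $2^{-l-1}$ by (5). The second has product greater than $1/2$ because $t$ is early. Their real outcomes are independent of the first stage. So the probe verifies a member of $F_\omega$ with probability $Y\ge2^{-l-2}g(\omega)$.

By (5), $\Phi(F_\omega)\le2^{-k-l}|F_\omega|$. Consequently
$$Y^2\ge2^{-2l-4}\,\lambda\,\frac{D}{h2^{k+1}}\,2^l|F_\omega|\ge\frac{\lambda D}{2^5h}\,\Phi(F_\omega)=\frac{D^2}{2^{15}h^4m}\,\Phi(F_\omega)\ge\frac{2^9h}{D}\,\Phi(F_\omega).$$
The equality uses $A=m/D$, and the last step uses $D^3\ge2^{24}mh^5$. ∎

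## E Proof of Lemma 6

A probe returned in Step 1 is a correct answer. Suppose Step 1 returns nothing. Then every relevant region has a class, by Lemma 4.

Condition on the list of stars, and let $s_F$ be the probability that $\mathrm{Sweep}(F,\eta_F)$ verifies a member of $F$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every estimate in Step 3 is within $\eta_F/2$ of $s_F$. Assume this holds.

A returned sweep then has $s_F\ge\eta_F>0$. By Lemma 3(i), its expected cost is at most
$$h\Phi(F)/\eta_F+2s_F\le D\eta_F+2s_F\le(D+2)s_F .$$
So it is a correct answer.

Now suppose that NONE would be incorrect. Then Lemma 5 applies. Except with probability $(63/64)^J\le\delta/2$, the list contains a star $F$ with a 2-probe satisfying $Y^2\ge2^9h\Phi(F)/D$. By the minimality of $\eta_F$,
$$(8\eta_F)^2<2^8h\Phi(F)/D\le Y^2 .$$
Lemma 3(ii) gives $s_F\ge2\eta_F$. This star passes Step 4, so NONE is not returned. The total error probability is at most $\delta$.

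Finally, a nonempty star has $\Phi(F)\ge2^{-h}\ge1/(32m)$, so $\eta_F^{-2}\le32mD$. The number of simulations is therefore polynomial, and each one selects at most $n$ tests. ∎

## F Proof of Lemma 7

**Errors.** The finder errs at some call with probability at most $(n+K+1)\delta=c_{\min}/c(\mathcal T)$, and no run costs more than $c(\mathcal T)$. We may therefore analyse the process that halts at the first incorrect answer, before acting on it, and add $c_{\min}$ at the end. Correctness of an answer depends only on the history and the finder's coins. Halting in this way thus leaves the distribution of untested outcomes unchanged.

**The cost of one phase.** Let $B_j=2^jc_{\min}$, and call the iterations with $B=B_j$ *phase $j$*. Define
$$\Psi(N)=\sum_{i=1}^N\frac1{\min(A,i/4)},\qquad\text{so that}\qquad\Psi(m)\le m/A+4+4\ln m .$$

A test $t$ chosen in Step 1 eliminates $\deg(t)$ regions with probability $q_t$. It therefore decreases $\Psi(N)$ in conditional expectation by at least
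$$\frac{q_t\deg(t)}{\min(A,N/4)}\ge\frac{c_t}{B_j}.$$
The quantity $\Psi(N)$ is nonnegative and never increases. Conditioned on entering phase $j$, these tests therefore cost at most $B_j\Psi(m)$ in expectation.

The conditional expected cost of a probe in Step 2 is at most $\alpha B_j$ times the conditional probability that the policy terminates during that probe. The policy terminates only once, so these probes cost at most $\alpha B_j$ in expectation. Altogether, conditioned on being entered, phase $j$ has expected cost at most $\Gamma B_j$, where
$$\Gamma=\alpha+m/A+4+4\ln m .$$

**The probability of entering a phase.** Let $C^*$ be the cost of $\pi^*$ on the same real outcomes $X$. Consider a history at which the finder correctly answers NONE with budget $B$. Stop $\pi^*$ just before its cost would exceed $B$. This induces a $B$-probe on the residual instance. If $C^*\le B$, this probe either verifies a region or eliminates all $N$ active regions.

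The first event has conditional probability at most $1/4$, because NONE is correct. For the second, no test qualified in Step 1, so the expected number of active regions that the probe eliminates is at most
$$\sum_tu_tq_t\deg(t)\le\frac N{4B}\sum_tu_tc_t\le\frac N4 .$$
By Markov's inequality, the second event also has conditional probability at most $1/4$.

Thus $P(C^*>B\mid\text{history})\ge1/2$. In particular, a correct answer never leads to Step 4. Averaging over histories gives
$$P(\text{phase }j+1\text{ is entered})\le2P(C^*>B_j).$$

**Summing the phases.** We always have $C^*\ge B_0$, and hence $\sum_{j:B_j<C^*}B_j\le2C^*-B_0$. The expected cost of the halted process is at most
$$\Gamma\Big(B_0+4\sum_{j\ge0}B_j\,P(C^*>B_j)\Big)\le\Gamma\big(8c(\pi^*)-3c_{\min}\big).$$
Since $\Gamma\ge1$, adding $c_{\min}$ leaves the total at most $8\Gamma c(\pi^*)$. ∎

## G Proof of Theorem 3

Suppose such a policy exists. Choose a sufficiently small $\varepsilon\le\gamma/2$, and put
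$$r_0=\lceil1/\varepsilon\rceil,\qquad r=\lceil r_0/\varepsilon\rceil,\qquad W=\nu^{1-\varepsilon/2},\qquad b=\lfloor\nu^{1-2\varepsilon}\rfloor .$$
We build a distinguisher for $r$-uniform hypergraphs on $\nu$ vertices, with $\nu$ large. If there are no hyperedges, it answers "random". If there are more than $\nu^2$, it answers "dense", which happens with probability $o(1)$ in the random case. Otherwise it uses the following construction.

**Construction.** Let $d=\lceil\log_2\nu\rceil$ and choose a prime $\ell\in[d^2,2d^2]$. As in the designs of [13], give each hyperedge $e$ a distinct polynomial $f_e$ of degree less than $d$ over $\mathbb F_\ell$. This is possible because $\ell^d\ge\nu^2$.

Create a unit-cost test $(v,x,y)$ for each vertex $v$ and each $x,y\in\mathbb F_\ell$. For each hyperedge $e$, create the region
$$R_e=\{(v,x,f_e(x)):v\in e,\ x\in\mathbb F_\ell\}.$$
Give all tests the same probability $\theta$, a rational with $O(\log\nu)$ bits, chosen so that $p=\theta^{r\ell}\in[1/W,2/W]$.

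Two distinct regions share at most $rd$ tests. They are therefore both valid with probability at most $p^2\theta^{-rd}\le p^2W^{1/d}\le2p^2$.

The final instance consists of $d^2$ disjoint copies of this one, so $m\le d^2\nu^2$. The distinguisher simulates the policy on it and answers "dense" exactly when the policy terminates within $b$ tests.

**The dense case.** In one copy, let $Q$ count the valid regions whose hyperedges lie inside the dense vertex set. Then $\mathbb EQ=\Omega(1)$ and $\mathbb EQ^2\le\mathbb EQ+2(\mathbb EQ)^2$. Hence $P(Q>0)\ge(\mathbb EQ)^2/\mathbb EQ^2=\Omega(1)$.

Consider the policy that first performs all tests at the vertices of the dense set, in all copies, and performs the others only if necessary. It shows that
$$c(\pi^*)\le d^2\ell^2\big(\sqrt\nu+e^{-\Omega(d^2)}\nu\big)=\nu^{1/2+o(1)} .$$
The assumed policy thus has expected cost at most $\nu^{1-2\gamma+o(1)}=o(b)$. By Markov's inequality, it terminates within $b$ tests with probability $1-o(1)$.

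**The random case.** Fix a set $S$ of $b$ vertices. The number of hyperedges with at least $r_0$ vertices in $S$ is a sum of independent indicators with mean at most $\nu^2(b/\nu)^{r_0}\le1$. It reaches $2bd$ with probability at most $1/(2bd)!\le2^{1-2bd}$. Also, the probability that every hyperedge meets $S$ is $e^{-\Omega(\nu^2)}$.

There are at most $2^{bd}$ choices of $S$. So with probability $1-o(1)$, every set of at most $b$ vertices misses some hyperedge, and meets fewer than $2bd$ hyperedges in $r_0$ or more vertices. Fix a hypergraph with these properties.

Consider the first $b$ tests of any policy. Call a vertex *touched* once a test at that vertex has been performed in any copy. At most $b$ vertices are touched, so the policy cannot eliminate all regions.

Call a region *exposed* at the first moment when $r_0$ vertices of its hyperedge are touched. A region must be exposed before it is verified. At the moment of exposure, its tests at the other $r-r_0$ vertices have not been performed. Its posterior probability is then at most
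$$p^{1-r_0/r}\le p^{1-\varepsilon}\le2\nu^{-1+3\varepsilon/2}.$$
At most $2bd^3$ regions are exposed on any run. So the probability of verifying a region within $b$ tests is at most
$$4bd^3\,\nu^{-1+3\varepsilon/2}=\nu^{-\varepsilon/2+o(1)}=o(1).$$

The distinguisher is therefore correct with probability $1-o(1)$ in both cases, contradicting the conjecture. ∎
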